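# Sublinear and Optimal Inner-Level Query Complexity for Distributed Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often the agents in distributed online bilevel optimization must consult their inner-level problems. Existing algorithms do so in each of the $T$ rounds, and they use order $T\log T$ queries to make the regret independent of the inner-level variation. We first give a randomized algorithm with compressed communication whose dynamic network regret is $\mathcal O(\sqrt T(1+P_T))$, where $P_T$ is the outer-level path variation. Its network cumulative constraint violation is $\mathcal O(T^{3/4})$, or $\mathcal O(\sqrt T)$ under Slater's condition. In expectation it makes only $\mathcal O(T\ln(1+\sqrt{V_T/T}))$ inner queries, where $V_T\ge1$ measures the inner-level and gradient path variation and need not be known. This count is $\mathcal O(\sqrt{TV_T})$, so almost all rounds use no inner query when $V_T=o(T)$. We prove a matching lower bound. We then show that deterministic algorithms need $\Theta(T\ln(2+V_T/\sqrt T))$ queries, which is linear in $T$ even for bounded variation. Both characterizations extend, up to constant factors, to every regret level between order $\sqrt T$ and order $T$.

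## I. Introduction

In bilevel optimization, the cost of an outer decision depends on the solution of an inner problem. Examples include hyperparameter tuning and hierarchical resource allocation. Most of the computation takes place at the inner level, because a hypergradient requires both the inner solution and a Hessian-inverse-vector product (HvP).

Online bilevel optimization, in which both levels change over time, was introduced in [2], [3]. For nonconvex outer objectives, the authors of [4] give a single-loop method whose local regret depends on the inner-level drift. They also give a multi-loop method that removes this dependence with order $T\log T$ queries. Fully first-order methods are studied in [5].

The closest work is that of Li et al. [1], who treat convex outer objectives over a network with time-varying constraints and compressed communication. Their single-loop algorithm makes $\mathcal O(T)$ inner queries, and its regret contains the inner-level path variation $H_{1,T}$ and the gradient path variation $E_{1,T}$. Their multi-loop algorithm removes both terms with $\mathcal O(T\log T+H_{1,T})$ queries.

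In all of these works, one inner step per round is the cheapest option considered. The lower bounds in [4] concern regret and do not say how many queries are needed. This leaves a basic question: *must the inner problem be consulted in every round, and what is the least total number of inner queries that preserves the guarantees of [1]?*

Known ways of saving queries do not settle it. In label-efficient prediction, $Q$ observations give regret $\Theta(T/\sqrt Q)$ [7], so regret $\mathcal O(\sqrt T)$ requires $Q=\Omega(T)$. The improvement in [8] needs small quadratic variation of the losses around their mean. Here the part of the outer cost that depends only on the outer variable may vary arbitrarily, and even one change of the inner problem can make that quadratic variation linear in $T$. Gradient sliding [9], [10] and lazy Hessian updates [11] skip expensive derivatives, but for a fixed objective.

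**TABLE I. Comparison at step size of order $T^{-1/2}$**

| Algorithm | Type | Static regret | Inner queries | Matching lower bound |
|---|---|---|---|---|
| [1], single-loop | Deterministic | $\mathcal O(\sqrt T+V_T)$ | $\mathcal O(T)$ | Not given |
| [1], multi-loop | Deterministic | $\mathcal O(\sqrt T)$ | $\mathcal O(T\log T+H_{1,T})$ | Not given |
| Algorithm 1 | Randomized | $\mathcal O(\sqrt T)$ | $\mathcal O(T\ln(1+\sqrt{V_T/T}))$ | Theorem 2 |
| Algorithm 2 | Deterministic | $\mathcal O(\sqrt T)$ | $\mathcal O(T\ln(2+V_T/\sqrt T))$ | Theorem 4 |

*Notes:* $V_T$ is defined in (2). All four algorithms have cumulative constraint violation $\mathcal O(T^{3/4})$, and $\mathcal O(\sqrt T)$ under Slater's condition. Algorithm 2 is given a bound on $V_T$. "Type" disregards any randomness in the compressor.

Our contributions are as follows.

1. Theorem 1 gives a randomized algorithm with the regret and violation bounds of the multi-loop algorithm of [1], for every step size exponent. Its expected query count is sublinear whenever $V_T=o(T)$, and it does not use $V_T$ as an input.
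2. Theorem 2 shows that this count is optimal. For static regret $R$ and variation at most $V$, the randomized complexity is $\Theta\big((T/R)^2\ln(1+R\sqrt V/T)\big)$.
3. Theorems 3 and 4 show that the deterministic complexity is $\Theta\big(\min\{VT^2/R^2,\ T\ln(2+V/R)\}\big)$. Thus the trade-off observed in [1] is unavoidable for deterministic algorithms, while randomization can reduce the query count to its square root.

Several tools are borrowed. The compressed consensus step and the treatment of constraints follow [1], [6]. Pulling the iterate toward a slowly moving reference point is an idea from sliding and variance reduction [9], [10], [12]. Importance weighting around a prediction appears in [8]. Debiasing by random truncation follows [13] and has been used for nested and bilevel problems in [14], [15]. Random checks combined with restarts are familiar from nonstationary bandits [16], and Theorem 4 uses the resisting oracle of [17]. To our knowledge, the query schedule, the hard instances and the resulting complexities are new.

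Section II states the problem and the query model. Sections III and IV treat randomized and deterministic algorithms, respectively. Section V gives an example, and Section VI concludes. The theorems are proved in the Appendix.

*Notations:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal P_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$, and $[\cdot]_+$ is the componentwise positive part. The letter $C$ and the notation $\mathcal O(\cdot)$ hide constants that depend only on the network and on the constants in the assumptions. These constants do not depend on $T$, on the variations, or on the dimensions. The letter $c$ denotes a positive absolute constant.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The $N$ agents communicate over a directed graph with nonnegative mixing matrix $W$. The entry $W_{ij}$ is positive exactly when $i=j$ or agent $i$ receives messages from agent $j$.

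**Assumption 1.** The graph is strongly connected and $W$ is doubly stochastic.

The matrix $W^\top W$ is then symmetric, stochastic and primitive. Hence $\sigma:=\|W-\mathbf 1\mathbf 1^\top/N\|<1$.

### B. Problem Formulation

As in [1], the problem in round $t\in[T]$ is

$$
\min_{x\in\mathcal X}\ F_t(x)=\frac1N\sum_{i=1}^N F_{i,t}(x)\quad\text{s.t.}\quad h_{i,t}(x)\le 0,\ \ i\in[N],\tag{1}
$$

where $\mathcal X\subset\mathbb R^q$ and

$$
F_{i,t}(x)=f_{i,t}(x,y^*_{i,t}(x)),\qquad y^*_{i,t}(x)=\arg\min_{y\in\mathbb R^p}g_{i,t}(x,y).
$$

The function sequences are arbitrary but fixed in advance. Agent $i$ chooses $x_{i,t}\in\mathcal X$ before it can access its functions of round $t$.

Let $h_t$ stack the $h_{i,t}$. Put $\mathcal X_t=\{x\in\mathcal X:h_t(x)\le0\}$ and $\Omega=\bigcap_t\mathcal X_t$. For a fixed sequence $u_t\in\mathcal X_t$, define

$$
\text{Net-Reg}(T)=\frac1N\sum_{i,t}\big[F_t(x_{i,t})-F_t(u_t)\big],\qquad P_T=\sum_{t<T}\|u_{t+1}-u_t\|.
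$$

Taking $u_t$ to solve (1) gives the dynamic regret of [1]. Taking the best fixed point of $\Omega$ gives the static regret $\text{Net-SReg}(T)$. The network cumulative constraint violation is

$$
\text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.
$$

To measure variation, take suprema over $i\in[N]$, $x\in\mathcal X$ and $y\in\mathbb R^p$. Let $\nu_1=\sup\|y^*_{i,1}\|$, and for $t\ge2$ let

$$
\nu_t=\sup\|y^*_{i,t}-y^*_{i,t-1}\|+\sup\|\nabla^2_{yy}g_{i,t}-\nabla^2_{yy}g_{i,t-1}\|+\sup\|\nabla_yf_{i,t}-\nabla_yf_{i,t-1}\|.
$$

In the notation of [1], the total variation is

$$
V_T=1+\sum_{t=1}^T\nu_t=1+\nu_1+H_{1,T}+E_{1,T}.\tag{2}
$$

The term $\nu_1$ is the initial error, which [1] treats as a constant.

**Assumption 2.** The set $\mathcal X$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r_0>0$ centered at $x^\circ$. On $\mathcal X\times\mathbb R^p$, each gradient $\nabla f_{i,t}$ is bounded by $L_0$ and is $L_0$-Lipschitz. Each $F_t$ is convex on $\mathcal X$.

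**Assumption 3.** Each $g_{i,t}$ is twice continuously differentiable. On $\mathcal X\times\mathbb R^p$, we have $\mu I\preceq\nabla^2_{yy}g_{i,t}\preceq L_0I$ with $\mu>0$, and $\|\nabla^2_{xy}g_{i,t}\|\le L_0$. Both matrices are $L_0$-Lipschitz there.

**Assumption 4.** The components of $h_{i,t}$ are convex, $\|\nabla h_{i,t}\|\le G_h$, and $\Omega\neq\emptyset$.

**Assumption 5.** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le C_{\mathcal C}$ for every $x$.

**Assumption 6 (Slater's condition).** Some $\bar x\in\mathcal X$ and $\varsigma>0$ satisfy $h_t(\bar x)\le-\varsigma\mathbf 1$ for all $t$.

**Remark 1.** These are the assumptions of [1] with the Euclidean mirror map, apart from the ball in Assumption 2. Such a ball exists in the affine hull of any nontrivial $\mathcal X$, but its radius enters our constants. The local functions $F_{i,t}$ need not be convex.

### C. Query Model

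An *inner query* by agent $i$ in round $t$ specifies $(x,y,v)\in\mathcal X\times\mathbb R^p\times\mathbb R^p$. It returns

$$
g_{i,t}(x,y),\qquad \nabla g_{i,t}(x,y),\qquad \nabla^2_{yy}g_{i,t}(x,y)v,\qquad \nabla^2_{xy}g_{i,t}(x,y)v.
$$

There is no other access to $g_{i,t}$. We write $\mathcal Q_T$ for the total number of inner queries in the network.

An *outer evaluation* returns the value and gradient of $f_{i,t}$ at one point. Outer evaluations and evaluations of $h_{i,t}$ are not counted in $\mathcal Q_T$. Our algorithms use $\mathcal O(T+\mathcal Q_T)$ of them. Only the functions of the current round can be accessed.

For the lower bounds, let $\mathcal F(T,V)$ be the class of instances, in all dimensions, that have $V_T\le V$ and satisfy Assumptions 2–4 and 6. The constants are $D=2$, $r_0=\mu=1/4$, $G_h=\varsigma=1$, and a sufficiently large absolute constant $L_0$.

## III. Randomized Sparse-Query Primal–Dual Algorithm

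This section presents an algorithm that skips most inner problems, and shows that its query count is optimal.

### A. Algorithm Description

*Outer update.* Fix an integer $B\in[T]$ and split the rounds into consecutive blocks of length $B$, where the last may be shorter. Agent $i$ keeps an *anchor* $a_{i,t}$. It equals $x^\circ$ for $t=0$ and in the first block. In every later block it equals the average of the agent's decisions over the preceding block.

Put $\hat z_{j,0}=z_{j,1}=x^\circ$ and $s_t=t^{-3/2}$. The agents use the compressed consensus step of [1]:

$$
\hat z_{j,t}=\mathcal P_{\mathcal X}\Big(\hat z_{j,t-1}+s_t\,\mathcal C\big((z_{j,t}-\hat z_{j,t-1})/s_t\big)\Big),\qquad x_{i,t}=\sum_jW_{ij}\hat z_{j,t}.\tag{3}
$$

Agent $i$ then forms an estimate $d_{i,t}$ of the hypergradient *at its anchor*, $\nabla F_{i,t}(a_{i,t})$. With $\gamma=1/(4G_h^2)$ and a constant $\lambda>0$, it sets

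$$
\begin{aligned}
\omega_{i,t}&=d_{i,t}+\lambda(x_{i,t}-a_{i,t}),\qquad \varphi_{i,t}=[h_{i,t}(x_{i,t})]_+,\\
z_{i,t+1}&=\mathcal P_{\mathcal X}\big(x_{i,t}-\omega_{i,t}/B-\gamma\nabla h_{i,t}(x_{i,t})^\top\varphi_{i,t}\big).
\end{aligned}\tag{4}
$$

The inner problem therefore has to follow only one move of the outer variable per block. Using the anchor costs a term of order $\|x_{i,t}-a_{i,t}\|^2$ in the regret. The term with $\lambda$ cancels this cost.

*Inner update.* We now drop the agent index. For $a\in\mathcal X$, define $\zeta_t^*(a)=(y^*,v^*,w^*)$ by

$$
y^*=y_t^*(a),\qquad v^*=[\nabla^2_{yy}g_t(a,y^*)]^{-1}\nabla_yf_t(a,y^*),\qquad w^*=\nabla^2_{xy}g_t(a,y^*)v^*.
$$

Let $r_v=L_0/\mu$. The agent stores a state $\zeta=(y,v,w)$ in the set $\mathcal Z=\{\|v\|\le r_v,\ \|w\|\le L_0r_v\}$, which contains every $\zeta^*_t(a)$. The prediction

$$
m_t(\zeta)=\nabla_xf_t(a_t,y)-w
$$

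requires no inner query, and $m_t(\zeta_t^*(a_t))=\nabla F_t(a_t)$.

One inner query allows the following step, with all derivatives taken at $(a_t,y)$:

$$
(y,v,w)\mapsto\Big(y-\frac{\nabla_yg_t}{L_0},\ \ \mathcal P_{\{\|\cdot\|\le r_v\}}\Big(v-\frac{\nabla^2_{yy}g_t\,v-\nabla_yf_t}{L_0}\Big),\ \ \nabla^2_{xy}g_t\,v\Big).\tag{5}
$$

Set $G=L_0(1+r_v)$, $\rho=1-\mu/(2L_0)$, $k_2=G/(1-\rho)$ and $k_1=k_2(k_2+1)$. We measure states by

$$
|\zeta|_\circ=k_1\|y\|+k_2\|v\|,\qquad|\zeta|=|\zeta|_\circ+\|w\|.
$$

Let $\Phi_t$ consist of $\lceil\ln4/\ln(1/\rho)\rceil$ repetitions of (5). It costs $\mathcal O(1)$ queries.

*Query schedule.* The agent visits its inner problem at random times. The visit probability decays with a clock $\tau$. The clock restarts when the observed corrections become too large to be explained by the movement of the anchor. Put

$$
T_B=\min\{T,\ T^2/B^2\}.
$$

**Algorithm 1** (run by each agent, with parameters $B,\lambda,\kappa$)

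Initialize $\zeta=0$, $\tau=1$ and $S=0$. For $t=1,\dots,T$:

1. Choose $x_t$ by (3).
2. If $t$ starts a block, set $\eta_t=1$. Otherwise set $\eta_t=\max\{1/B,\sqrt{T_B/(T\tau)}\}$.
3. With probability $1-\eta_t$, set $d_t=m_t(\zeta)$. Otherwise make a *visit*:
   - Starting from $\zeta$, apply $\Phi_t$ until one application changes the state by at most $1$ in the norm $|\cdot|$. Call the result $\zeta^+$.
   - Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and set
   $$\hat m=m_t(\zeta^+)+2^J\big[m_t(\Phi_t^J\zeta^+)-m_t(\Phi_t^{J-1}\zeta^+)\big],\qquad d_t=m_t(\zeta)+\frac{\hat m-m_t(\zeta)}{\eta_t}.$$
   - Put $e=\min\{1,|\zeta^+-\zeta|\}$. Update $S\leftarrow S+e^2-2\kappa\|a_t-a_{t-1}\|^2$ and $\zeta\leftarrow\zeta^+$.
4. If $S\ge2$, reset $S=0$ and $\tau=1$. Otherwise increase $\tau$ by one.
5. Compute $z_{t+1}$ by (4).

### B. Performance Analysis

**Theorem 1.** Let Assumptions 1–5 hold. There are constants $\lambda$ and $\kappa$, determined by $\mu,L_0,D,r_0$, such that for every $B\in[T]$ Algorithm 1 satisfies

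$$
\mathbb E[\text{Net-Reg}(T)]=\mathcal O\big(T/B+B(1+P_T)\big),\qquad\mathbb E[\text{Net-CCV}(T)]=\mathcal O(T/\sqrt B),\tag{6}
$$

$$
\mathbb E[\mathcal Q_T]=\mathcal O\Big(T/B+T_B\ln\big(1+\sqrt{V_T/T_B}\big)\Big).\tag{7}
$$

If Assumption 6 also holds, then $\mathbb E[\text{Net-CCV}(T)]=\mathcal O(T/B)$.

*Proof.* See Appendix B.

For $B=\lceil T^\theta\rceil$ with $\theta\in(0,1)$, the regret is $\mathcal O(T^{\max\{\theta,1-\theta\}}+T^\theta P_T)$. The violation is $\mathcal O(T^{1-\theta/2})$, or $\mathcal O(T^{1-\theta})$ under Slater's condition. These are the bounds of [1, Theorem 2]. The case $\theta=1/2$ reads as follows.

**Corollary 1.** With $B=\lceil\sqrt T\rceil$, Algorithm 1 has expected regret $\mathcal O(\sqrt T(1+P_T))$, and

$$
\mathbb E[\mathcal Q_T]\le CT\ln\big(1+\sqrt{V_T/T}\big)\le C\sqrt{TV_T}.
$$

**Theorem 2.** Let $\sqrt T\le R\le T/4$ and $V\ge6$. Suppose that a randomized algorithm has $\mathbb E[\text{Net-SReg}(T)]\le R$ and $\mathbb E[\mathcal Q_T]\le Q$ on every instance in $\mathcal F(T,V)$. Then

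$$
Q\ge c\,(T/R)^2\ln\big(1+R\sqrt V/T\big).
$$

This holds even if the inner variable is scalar and all $f_{i,t}$ and $h_{i,t}$ are known in advance.

*Proof.* See Appendix C.

**Remark 2.** The following calculation explains the square root when $B\approx\sqrt T$. A stretch of $\ell$ rounds between restarts uses about $\sqrt\ell$ random visits. It adds $\mathcal O(\ell)$ to $\sum_t\|d_t\|^2$, apart from a term caused by the anchor. There are $\mathcal O(V_T)$ stretches, so they use $\mathcal O(\sqrt{TV_T})$ visits in total. Their lengths always sum to $T$, which is why the regret does not depend on $V_T$.

## IV. Deterministic Periodic-Query Primal–Dual Algorithm

This section determines what is possible without randomization. The compressor is taken to be deterministic.

### A. Algorithm Description

The algorithm receives an integer $B\in[\sqrt T,T]$ and a bound $V\ge V_T$. It uses the period and the depth

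$$
b=\max\{1,\lfloor B^2/(VT)\rfloor\},\qquad K=\lceil\log_4(2+V/B)\rceil.
$$

**Algorithm 2** (run by each agent, with $\lambda$ as in Theorem 1)

Initialize $\zeta=0$. For $t=1,\dots,T$:

1. Choose $x_t$ by (3).
2. If $b$ divides $t-1$, replace $\zeta$ by $\Phi_t^K\zeta$.
3. Set $d_t=m_t(\zeta)$ and compute $z_{t+1}$ by (4).

### B. Performance Analysis

**Theorem 3.** Under Assumptions 1–5, Algorithm 2 satisfies (6) and

$$
\mathcal Q_T=\mathcal O\big(\min\{VT^2/B^2,\ T\ln(2+V/B)\}\big).
$$

If Assumption 6 also holds, then $\text{Net-CCV}(T)=\mathcal O(T/B)$.

*Proof.* See Appendix D.

**Theorem 4.** Let $\sqrt T\le R\le T/4$ and $V\ge6$. Suppose that, on every instance in $\mathcal F(T,V)$, a deterministic algorithm has $\text{Net-SReg}(T)\le R$ and makes at most $Q$ inner queries and $Q'$ outer evaluations. Then, however large the finite number $Q'$ is,

$$
Q\ge c\min\{VT^2/R^2,\ T\ln(2+V/R)\}.
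$$

*Proof.* See Appendix E.

**Corollary 2.** There is a constant $C_0$ with the following property. For $C_0\sqrt T\le R\le T/4$ and $V\ge6$, the least inner-query budgets that give static regret $R$ on $\mathcal F(T,V)$, in the sense of Theorems 2 and 4, are

$$
Q_{\rm rand}=\Theta\Big(\frac{T^2}{R^2}\ln\Big(1+\frac{R\sqrt V}{T}\Big)\Big),\qquad
Q_{\rm det}=\Theta\Big(\min\Big\{\frac{VT^2}{R^2},\ T\ln\Big(2+\frac VR\Big)\Big\}\Big).
$$

*Proof.* In Theorems 1 and 3, take $B\ge\sqrt T$ to be a small constant multiple of $R$, rounded down. Then $T/B=\sqrt{T_B}$, which is at most a constant times the second term in (7). Replacing $B$ by $R$ changes both query bounds by constant factors. Theorems 2 and 4 give the lower bounds. ∎

**Remark 3.** For regret of order $\sqrt T$, Theorem 4 shows that both algorithms of [1] are query-optimal among deterministic methods in suitable ranges. The single-loop algorithm is optimal for $6\le V\le\sqrt T$. The multi-loop algorithm is optimal for $V=T^\beta$ with fixed $\beta\in(1/2,1]$. Algorithm 1 needs fewer queries in both ranges. More generally, write $\varepsilon=R/T$. When $V\le\min\{\varepsilon^{-2},\varepsilon^2T\}$, the two complexities are $\Theta(\sqrt V/\varepsilon)$ and $\Theta(V/\varepsilon^2)$, an exact quadratic gap.

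## V. Example

We evaluate the bounds analytically on the resource allocation example in [1, Section V]. No simulations are reported.

In that example, $y^*_{i,t}(x)=\frac23H_{i,t}x$ and the inner Hessian is constant. The outer cost is a Huber function of $x-y-c_{i,t}$, so $\nabla_yf_{i,t}$ is $1$-Lipschitz in $c_{i,t}$. The parameters $H_{i,t}$ and $c_{i,t}$ oscillate around constants with amplitude $\mathcal O(t^{-\beta})$. Here $\beta=1/2$ in the moderate environment and $\beta=1/4$ in the extreme environment. It follows that $\nu_t=\mathcal O(t^{-\beta})$ and $V_T=\mathcal O(T^{1-\beta})$.

By Corollary 1, Algorithm 1 attains static regret $\mathcal O(\sqrt T)$ with $\mathcal O(T^{3/4})$ and $\mathcal O(T^{7/8})$ expected inner queries, respectively. For the same regret, the bounds of [1] require $\mathcal O(T)$ and $\mathcal O(T\log T)$ queries.

## VI. Conclusions

We determined the randomized and deterministic inner-query complexities of convex distributed online bilevel optimization, up to constant factors, in terms of the horizon, the variation and the target static regret. Under sublinear variation, randomized agents can ignore their inner problems in almost every round while keeping the regret and violation rates of [1].

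The lower bounds use dimensions that grow with the parameters, and Theorem 4 assumes that the outer cost is accessed through evaluations. The complexity in fixed dimension remains open, as does the sharp dependence on the network, the condition number and $D/r_0$.

## Appendix

### A. Useful Lemmas

The agent index is omitted in the first two lemmas.

**Lemma 1.** Let $\zeta,\zeta'\in\mathcal Z$ and $\zeta^*=\zeta_t^*(a_t)$. Then $\Phi_t\zeta\in\mathcal Z$, and

$$
|\Phi_t\zeta-\zeta^*|\le\tfrac14|\zeta-\zeta^*|_\circ,\qquad\|m_t(\zeta)-m_t(\zeta')\|\le|\zeta-\zeta'|,\qquad\|m_t(\zeta)\|\le G.
$$

*Proof.* Let $(\tilde y,\tilde v,\tilde w)$ be the result of one step (5). It belongs to $\mathcal Z$ by construction. Put $\rho_0=1-\mu/L_0$, so that $\|I-\nabla^2_{yy}g_t/L_0\|\le\rho_0$. The map $y\mapsto\nabla^2_{yy}g_t(a_t,y)v^*-\nabla_yf_t(a_t,y)$ is $G$-Lipschitz and vanishes at $y^*$. Enlarging $L_0$ if necessary, we may assume throughout that $L_0\ge1$. Then

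$$
\begin{aligned}
\|\tilde y-y^*\|&\le\rho_0\|y-y^*\|,\\
\|\tilde v-v^*\|&\le\rho_0\|v-v^*\|+G\|y-y^*\|,\\
\|\tilde w-w^*\|&\le G\|v-v^*\|+G\|y-y^*\|.
\end{aligned}
$$

The weights satisfy $k_2\rho_0+G=k_2\rho$ and $k_1\rho_0+(k_2+1)G=k_1\rho$. One step therefore leaves an error of at most $\rho|\zeta-\zeta^*|_\circ$ in the norm $|\cdot|$. Iterating proves the first inequality. The other two follow from $k_1\ge L_0$ and the definition of $\mathcal Z$. ∎

The variation $V_T$ contains no term for the mixed derivative of $g_t$. The next lemma controls the stored component $w$ nevertheless, by the classical Landau interpolation argument.

**Lemma 2.** There are constants $L$ and $C_1\ge1$, depending only on $\mu,L_0,D,r_0$, with the following properties. Each local hypergradient is $L$-Lipschitz. For $s\le t$, $a,a'\in\mathcal X$ and $\nu=\nu_{s+1}+\dots+\nu_t$,

$$
|\zeta_t^*(a)-\zeta_s^*(a')|_\circ\le C_1(\nu+\|a-a'\|),\tag{8}
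$$

$$
|\zeta_t^*(a)-\zeta_s^*(a')|\le C_1(\nu+\sqrt\nu+\|a-a'\|).\tag{9}
$$

*Proof.* The implicit function theorem gives $\nabla y_t^*=-\nabla^2_{xy}g_t[\nabla^2_{yy}g_t]^{-1}$, so $y_t^*$ is $r_v$-Lipschitz. The maps $\nabla y_t^*$, $v_t^*$, $w_t^*$ and the hypergradient are sums and products of bounded Lipschitz maps. They are therefore Lipschitz, and it remains to treat $a=a'$.

Between rounds $s$ and $t$, the inner solution changes by at most $\nu$. The inner Hessian and $\nabla_yf$, evaluated at that solution, each change by at most $(1+L_0)\nu$. Thus $\|v_t^*(a)-v_s^*(a)\|\le C\nu$, which proves (8).

Let $\phi=y_t^*-y_s^*$. On $\mathcal X$ we have $\|\phi\|\le\nu$, and its Jacobian $\phi'$ is Lipschitz. For $u\in\mathcal X$ and $\vartheta\in(0,1]$, Taylor's formula between $a$ and $a+\vartheta(u-a)$ gives

$$
\|\phi'(a)(u-a)\|\le2\nu/\vartheta+C\vartheta.
$$

Apply this at two antipodal points of the ball in Assumption 2 and subtract. This gives $r_0\|\phi'(a)\|\le2\nu/\vartheta+C\vartheta$. Take $\vartheta=\min\{1,\sqrt\nu\}$, or let $\vartheta\to0$ if $\nu=0$. Then $\|\phi'(a)\|\le C(\nu+\sqrt\nu)$. Since $w_t^*=-\nabla y_t^*\,\nabla_yf_t$, inequality (9) follows. ∎

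Let $\mathbb E_t$ denote expectation conditional on the history up to and including the decisions of round $t$.

**Lemma 3.** Run (3)–(4) with estimates that satisfy, for every agent,

$$
\mathbb E\|d_{i,t}\|\le G_1,\qquad\sum_t\|d_{i,t}\|^2\le G_2\Big(T+B^2+B\sum_t\|x_{i,t}-a_{i,t}\|^2\Big).\tag{10}
$$

Let $\lambda\ge L+8G_2$, and define the total bias $\mathcal B=\sum_{i,t}\mathbb E\|\mathbb E_td_{i,t}-\nabla F_{i,t}(a_{i,t})\|$. Then

$$
\mathbb E[\text{Net-Reg}(T)]\le C\big(T/B+B(1+P_T)+\mathcal B\big),\qquad\mathbb E[\text{Net-CCV}(T)]\le CT/\sqrt B.
$$

Under Assumption 6, the second bound improves to $CT/B$. Here $C$ may also depend on $G_1,G_2,\lambda$.

*Proof.* Write $\Sigma=\mathbb E\sum_{i,t}$ and omit indices where they are clear. Define

$$
\Delta_{i,t}=z_{i,t+1}-x_{i,t},\qquad\mathcal A=\Sigma\|x-a\|^2,\qquad\mathcal D=\mathbb E\sum_{i,j,t}\|x_{i,t}-x_{j,t}\|.
$$

(i) *Consensus.* Assumption 5 and the nonexpansiveness of the projection give $\mathbb E\|\hat z_{i,t}-z_{i,t}\|\le\sqrt{C_{\mathcal C}}\,s_t$, which is summable in $t$. Let $\Gamma_t$ be the norm of the stacked deviations of the $x_{i,t}$ from their mean. By (3),

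$$
\Gamma_{t+1}\le\sigma\Gamma_t+\sum_i\big(\|\Delta_{i,t}\|+\|\hat z_{i,t+1}-z_{i,t+1}\|\big).
$$

Summing over $t$ yields

$$
\mathcal D\le C(1+\Sigma\|\Delta\|).\tag{11}
$$

(ii) *Descent.* Put $\psi=\omega/B+\gamma\nabla h(x)^\top\varphi$. The optimality condition of the projection in (4) and Young's inequality give

$$
\langle\psi,x-u_t\rangle\le\tfrac12\|x-u_t\|^2-\tfrac12\|z_{t+1}-u_t\|^2-\tfrac14\|\Delta\|^2+\|\psi\|^2.
$$

The choice of $\gamma$ gives $\|\psi\|^2\le2\|\omega\|^2/B^2+\frac\gamma2\|\varphi\|^2$. Convexity gives $\langle\nabla h(x)^\top\varphi,x-u_t\rangle\ge\|\varphi\|^2-\varphi^\top h(u_t)$. Since $W$ is doubly stochastic,

$$
\sum_i\|x_{i,t+1}-u_{t+1}\|^2\le\sum_i\big(\|z_{i,t+1}-u_t\|^2+2D\|\hat z_{i,t+1}-z_{i,t+1}\|+2D\|u_{t+1}-u_t\|\big).
$$

Now sum over $i$ and $t$, and use $\|\omega\|^2\le2\|d\|^2+2\lambda^2D^2$ together with (10). We obtain

$$
\Sigma\Big[\frac{\langle\omega,x-u\rangle}B+\frac\gamma2\|\varphi\|^2-\gamma\varphi^\top h(u)+\frac{\|\Delta\|^2}4\Big]\le C\Big(1+P_T+\frac T{B^2}\Big)+\frac{4G_2}B\mathcal A.\tag{12}
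$$

(iii) *Anchors.* Let $t$ lie in block $k\ge2$, and let $P^{(k)}$ be the path length of the comparator over blocks $k-1$ and $k$. Jensen's inequality gives

$$
\|a_t-u_t\|^2\le\frac1B\sum_{t'\in\text{block }k-1}\|x_{t'}-u_{t'}\|^2+2DP^{(k)}.
$$

Since $\sum_kP^{(k)}\le2P_T$, we get $\sum_t(\|a_t-u_t\|^2-\|x_t-u_t\|^2)\le BD^2+4DBP_T$. The identity $2\langle x-a,x-u\rangle=\|x-a\|^2+\|x-u\|^2-\|a-u\|^2$ then yields

$$
\Sigma\langle x-a,x-u\rangle\ge\mathcal A/2-CB(1+P_T).\tag{13}
$$

(iv) *Regret.* The global function $F_t$ is convex and $L$-smooth, so

$$
F_t(x_{j,t})-F_t(u_t)\le\langle\nabla F_t(a_{j,t}),x_{j,t}-u_t\rangle+\tfrac L2\|x_{j,t}-a_{j,t}\|^2.
$$

For each local function,

$$
\langle\nabla F_{i,t}(a_{j,t}),x_{j,t}-u_t\rangle\le\langle\nabla F_{i,t}(a_{i,t}),x_{i,t}-u_t\rangle+G\|x_{i,t}-x_{j,t}\|+LD\|a_{i,t}-a_{j,t}\|.
$$

The anchors are block averages, so $\sum_t\|a_{i,t}-a_{j,t}\|\le\sum_t\|x_{i,t}-x_{j,t}\|$. Consequently,

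$$
N\,\mathbb E[\text{Net-Reg}(T)]\le\Sigma\langle\omega,x-u\rangle-\lambda\Sigma\langle x-a,x-u\rangle+\tfrac L2\mathcal A+D\mathcal B+C\mathcal D.
$$

Insert (11)–(13) and use $\varphi^\top h(u)\le0$. The coefficient of $\mathcal A$ is $4G_2+L/2-\lambda/2\le0$. The terms in $\Delta$ contribute $\Sigma(C\|\Delta\|-B\|\Delta\|^2/4)\le C^2NT/B$. This proves the regret bound.

(v) *Violation.* Take a fixed $u\in\Omega$ in (12). We have $\mathcal A\le ND^2T$, $\Sigma\|\omega\|\le CT$ and $B\le T$. Therefore

$$
\Sigma\big[\tfrac12\|\varphi\|^2-\varphi^\top h(u)\big]\le CT/B.
$$

The Cauchy–Schwarz inequality gives $\Sigma\|\varphi\|\le CT/\sqrt B$. Under Assumption 6, take $u=\bar x$. Then $-\varphi^\top h(\bar x)\ge\varsigma\|\varphi\|$, so $\Sigma\|\varphi\|\le CT/B$.

Finally, $\|\Delta\|\le\|\omega\|/B+\gamma G_h\|\varphi\|$. By (11) and Assumption 4,

$$
\mathbb E[\text{Net-CCV}(T)]\le\Sigma\|\varphi\|+G_h\mathcal D\le C(T/B+\Sigma\|\varphi\|).
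$$

Both violation bounds follow. ∎

### B. Proof of Theorem 1

Fix an agent and set $\kappa=25C_1^2$. Let $1=t_1<t_2<\cdots$ be its visit times, and let $\zeta_j^+$ and $e_j$ be the values computed at visit $j$. With $t_0=0$, define

$$
\zeta_j^*=\zeta^*_{t_j}(a_{t_j}),\qquad\bar\nu_j=\sum_{t_{j-1}<t\le t_j}\nu_t,\qquad\delta_j=\|a_{t_j}-a_{t_j-1}\|.
$$

Every block starts with a visit, so $\delta_j$ is also the displacement of the anchor between visits $j-1$ and $j$. Call a maximal stretch of rounds between resets an *epoch*.

(i) *One visit.* By Lemma 1 and the triangle inequality, for any $\zeta\in\mathcal Z$ and $k\ge1$,

$$
|\Phi_t^k\zeta-\zeta^*|\le\tfrac13|\Phi_t^k\zeta-\zeta|,\qquad|\Phi_t^k\zeta-\zeta|\le\tfrac54|\zeta-\zeta^*|.\tag{14}
$$

Apply the first inequality to the whole loop of a visit, and also to its last application of $\Phi_t$. This gives

$$
|\zeta_j^+-\zeta_j^*|\le e_j/3.\tag{15}
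$$

The term with factor $2^J$ in $\hat m$ therefore has norm at most $2^J\cdot\frac54\cdot4^{1-J}e_j/3\le e_j$. Its expectation over $J$ telescopes to $m_t(\zeta_j^*)-m_t(\zeta_j^+)$. Thus $\hat m$ and $d_t$ are unbiased, and $\mathcal B=0$.

Also, $\|m_t(\zeta^+)-m_t(\zeta)\|\le\min\{2G,|\zeta^+-\zeta|\}\le(2G+1)e_j$. Hence

$$
\|d_{t_j}\|\le G+(2G+2)e_j/\eta_{t_j},\tag{16}
$$

and $\|d_t\|\le G$ in rounds without a visit. In particular, $\mathbb E\|d_t\|\le3G+2$.

(ii) *Regret and violation.* The counter $S$ always stays below $3$. The visits in any epoch therefore satisfy $\sum e_j^2\le3+2\kappa\sum\delta_j^2$. In an epoch of $\ell$ rounds, $\eta_t^{-2}\le\min\{B^2,T\ell/T_B\}$. Summing over epochs gives, on every sample path,

$$
\sum_j\frac{e_j^2}{\eta_{t_j}^2}\le\frac{3T^2}{T_B}+2\kappa B^2\sum_j\delta_j^2\le3(T+B^2)+2\kappa B\sum_t\|x_t-a_t\|^2.
$$

The last step applies Jensen's inequality to each anchor update.

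Together with (16), this proves (10) with $G_2=2G^2+8(G+1)^2(3+2\kappa)$. This constant does not depend on $\lambda$, so we may choose $\lambda=L+8G_2$. Lemma 3 now gives (6) and the bound under Slater's condition.

(iii) *Number of epochs.* For $j\ge2$, inequalities (14), (15) and (9) give

$$
e_j\le\min\Big\{1,\ \tfrac54\big(e_{j-1}/3+C_1(\bar\nu_j+\sqrt{\bar\nu_j}+\delta_j)\big)\Big\}\le\tfrac12e_{j-1}+\tfrac52C_1(\sqrt{\bar\nu_j}+\delta_j).
$$

For the second step, consider $\bar\nu_j\le1$ and $\bar\nu_j>1$ separately. Squaring gives

$$
e_j^2\le\tfrac12e_{j-1}^2+\kappa(\bar\nu_j+\delta_j^2).
$$

Sum this over an epoch that ends in a reset and is not the first. Since $e_j\le1$, we obtain

$$
2\le\sum(e_j^2-2\kappa\delta_j^2)\le1+2\kappa\sum\bar\nu_j.
$$

Each such epoch thus accounts for variation at least $1/(2\kappa)$. Let $n_e$ be the number of epochs and $\mathcal N$ the number of visits. Then

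$$
n_e\le\min\{2+2\kappa V_T,\ 1+\mathcal N\}.\tag{17}
$$

(iv) *Number of visits.* In an epoch of length $\ell$, we have $\sum_\tau\tau^{-1/2}\le2\sqrt\ell$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\mathcal N=\mathbb E\sum_t\eta_t\le3T/B+2\sqrt{T_B\,\mathbb En_e}.
$$

Use each bound in (17) in turn, noting that $1\le T/B\le T_B$. It follows that

$$
\mathbb E\mathcal N\le C\big(T/B+\min\{\sqrt{T_BV_T},\ T_B\}\big).\tag{18}
$$

(v) *Number of queries.* At the start of visit $j$, the state is within $C(1+\bar\nu_j)$ of $\zeta_j^*$. For $j\ge2$ this follows from (9) and (15), and for $j=1$ from the definition of $\nu_1$. By Lemma 1 and (14), the loop stops after at most $C(1+\ln(1+\bar\nu_j))$ applications of $\Phi_t$. The debiasing step uses $\mathbb EJ=2$ further applications on average. The agent's expected query count is therefore at most

$$
C\,\mathbb E\Big[\mathcal N+\sum_j\ln(1+\bar\nu_j)\Big].
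$$

If $V_T\le T_B$, the sum is at most $V_T\le\sqrt{T_BV_T}$. If $V_T>T_B$, use $\ln(1+\nu)\le\ln(1+V_T/T_B)+\nu T_B/V_T$. The sum is then at most $\mathcal N\ln(1+V_T/T_B)+T_B$. In both cases, (18) gives (7). ∎

### C. Proof of Theorem 2

In both lower bounds, all agents receive the same functions and $h_{i,t}\equiv-1$. A single learner can simulate the network and play the average decision. By convexity this does not increase the regret, so we may assume $N=1$.

(i) *A common construction.* Put $n_0=\lfloor T^2/(16R^2)\rfloor\ge1$. For $n\in[n_0]$, let $\ell=\lceil3R/\sqrt n\rceil$. Since $\sqrt n\le T/(4R)\le R$, we have $n\ell\le4R\sqrt n\le T$. Take

$$
\mathcal X=\big\{(x^0,\dots,x^n):\ \|x\|\le1,\ x^0\ge0,\ |x^k|\le x^0+n^{-1/2}\text{ for }k\in[n]\big\}.
$$

This set contains the ball of radius $1/4$ around $(1/2,0,\dots,0)$. Its shape limits what the learner can gain from a change that it detects.

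There are $n$ independent, consecutive phases. In phase $k$,

$$
f_t(x,y)=x^0+x^k\sin(\pi y/2),
$$

and $g_t$ depends only on $y\in\mathbb R$. The phase has a uniform random sign $\xi_k$ and $\ell$ *active* rounds, in which $\sin(\pi y_t^*/2)=\xi_k$. In its other rounds, $y_t^*=0$. After the last phase, $f_t=x^0$ and $g_t=y^2/2$. Every $F_t$ is linear.

In each phase the active rounds will be consecutive and share one inner function. If $|y_t^*|\le Y$ throughout, then $\nu_1+H_{1,T}\le2nY$. At each phase boundary, $\nabla_yf_t$ changes by at most $\pi/\sqrt2$, and the inner Hessian by at most $1$. The inner Hessian will not change within a phase.

In parts (ii) and (iii) we specify an integer $\Lambda\ge1$ and the queries that *open* a phase. Two properties will hold.

- Flipping $\xi_k$ changes neither the active rounds, nor the set of opening queries, nor the answer to any other query.
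- Phase $k$ is opened with probability at most $2\mathbb E[Q_k]/\Lambda$, where $Q_k$ is the number of queries in that phase.

The comparator $(0,-\xi_1/\sqrt n,\dots,-\xi_n/\sqrt n)$ has total loss $-\ell\sqrt n$. The learner's loss is nonnegative in inactive rounds. In an active round it is $x_t^0+\xi_kx_t^k\ge-n^{-1/2}$. By the first property, $\xi_kx_t^k$ has mean zero on the event that the phase was not opened before round $t$. Averaging over the instance gives

$$
R\ge\ell\sqrt n-\frac\ell{\sqrt n}\cdot\frac{2Q}\Lambda.
$$

Since $\ell\sqrt n\ge3R$, this forces

$$
Q>n\Lambda/4.\tag{19}
$$

(ii) *Hiding the sign in time.* Take $n=\min\{n_0,\lfloor(V-1)/5\rfloor\}$ and $\Lambda=\lfloor T/(n\ell)\rfloor\ge T/(8R\sqrt n)$. Each phase consists of $\Lambda$ slots of length $\ell$, and one uniformly chosen slot is active. Use $g_t=(y-\xi_k)^2/2$ in that slot and $g_t=y^2/2$ in the others. The inner Hessian is constant, so $V_T\le1+5n\le V$.

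A query opens the phase if it falls in the active slot. The first property is then clear.

For the second, condition on the learner's random choices and on the earlier phases. Simulate phase $k$ with every answer taken from $y^2/2$, and suppose that the learner queries in $r$ slots. The true run agrees with this simulation until the phase is opened, which happens with probability $r/\Lambda$. The $j$th of these slots is queried in the true run with probability at least $1-(j-1)/\Lambda$. The expected number of queries is therefore at least $r/2$, as required.

Now (19) gives

$$
Q\ge\frac{T\sqrt n}{32R}\ge c\,\frac{T^2}{R^2}\min\Big\{1,\frac{R\sqrt V}T\Big\}.\tag{20}
$$

(iii) *Hiding the sign in the inner solution.* Fix a smooth, compactly supported function $\Psi$ with $\Psi(z)=z$ on $[-2,2]$ and $|\Psi''|\le1/2$. To obtain one, take any such $\Psi_0$ without the second-derivative bound and use $\alpha\Psi_0(z/\alpha)$ for large $\alpha$. Let $A$ be a multiple of $4$ such that the support of $\Psi$ lies in $(-A,A)$.

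Take $n=n_0$ and $\Lambda=\lfloor\log_A((V-1)/(2n))\rfloor$, and suppose that $\Lambda\ge1$. Each phase consists of $\ell$ rounds, all active. Draw independent uniform signs $\chi_0=\xi_k,\chi_1,\dots,\chi_{\Lambda-1}$. Throughout the phase use

$$
g(y)=\frac{y^2}2-\sum_{l=0}^{\Lambda-1}\chi_lA^{2l}\,\Psi\Big(\frac{y-c_l}{A^l}\Big),\qquad c_l=\sum_{j>l}\chi_jA^j.
$$

Term $l$ is supported in $I_l=(c_l-A^{l+1},c_l+A^{l+1})$. The interval $I_{l-1}$ equals $(c_l,c_l+2A^l)$ or $(c_l-2A^l,c_l)$, according to the sign $\chi_l$. Hence the intervals are nested, and term $l$ is affine on $I_{l-1}$.

At any point, at most one term of the sum therefore has a nonzero second or third derivative. It follows that $g''\in[1/2,3/2]$ and $|g'''|\le\sup|\Psi'''|$, so Assumption 3 holds.

The point $y^*=\sum_l\chi_lA^l$ satisfies $|y^*-c_l|\le2A^l$ for every $l$. Thus $g'(y^*)=0$. Since $4$ divides $A$, we have $\sin(\pi y^*/2)=\xi_k$. Moreover,

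$$
V_T\le1+4n+4nA^{\Lambda-1}\le1+2nA^\Lambda\le V.
$$

A query opens the phase if its $y$-component lies in $I_0$. The first property holds because no $c_l$ depends on $\chi_0$.

For the second property, disclose with each answer all signs $\chi_l$ for which $y\in I_l$, in decreasing order of $l$. These signs determine the answer. Whether $\chi_l$ is disclosed depends only on the query and on the higher signs. The undisclosed signs therefore remain independent and uniform.

After a query discloses a new sign, it discloses the next one with probability at most $1/2$, because the two possible next intervals are disjoint. Each query thus discloses at most two new signs in conditional expectation. Opening the phase requires all $\Lambda$ signs, which proves the second property.

Since $(V-1)/(2n_0)\ge R^2V/T^2$, inequality (19) gives

$$
Q\ge c\,(T/R)^2\big\lfloor\log_A(R^2V/T^2)\big\rfloor
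$$

whenever the floor is positive. Combining this with (20) proves the theorem. ∎

### D. Proof of Theorem 3

Since $\|d_t\|\le G$, condition (10) holds with the constants of Appendix B. Fix an agent and let $\epsilon_t=|\zeta-\zeta_t^*(a_t)|$, where $\zeta$ is the state used for $d_t$. By Lemmas 1 and 3, it suffices to show that $\sum_t\epsilon_t\le CB$. The total movement of the anchor is at most $DT/B$.

(i) Suppose that $b=1$. Lemma 1 and (8) give $\epsilon_1\le C4^{-K}(1+\nu_1)$ and

$$
\epsilon_t\le4^{-K}\big(\epsilon_{t-1}+C_1\nu_t+C_1\|a_t-a_{t-1}\|\big).
$$

Hence $\sum_t\epsilon_t\le C4^{-K}(V+T/B)\le CB$.

(ii) Suppose that $b\ge2$, so that $b\le B^2/(VT)$. Put $t_j=1+(j-1)b$. Let $\Xi_j$ be the maximum of $|\zeta_t^*(a_t)-\zeta_{t_j}^*(a_{t_j})|$ over $t_j\le t\le\min\{t_{j+1},T\}$. By (9) and the Cauchy–Schwarz inequality,

$$
\sum_j\Xi_j\le C\big(V+\sqrt{VT/b}+T/B\big).
$$

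We have $\epsilon_1\le CV$ and $\epsilon_{t_{j+1}}\le(\epsilon_{t_j}+\Xi_j)/4$. Also, $\epsilon_t\le\epsilon_{t_j}+\Xi_j$ for $t_j\le t<t_{j+1}$. Therefore

$$
\sum_t\epsilon_t\le Cb\big(V+\sqrt{VT/b}+T/B\big)\le C(B^2/T+B+B/V)\le CB.
$$

(iii) The number of queries is $\mathcal O(K\lceil T/b\rceil)$. If $VT\le B^2$, then $K=1$ and $\lceil T/b\rceil\le4VT^2/B^2\le4T$. Otherwise $b=1$ and $K=\mathcal O(\ln(2+V/B))$, where $\ln(2+V/B)\le1+V/B\le2VT/B^2$. The stated bound holds in both cases. ∎

### E. Proof of Theorem 4

As before, take $N=1$ and $h_t\equiv-1$. We may assume that $Q$ and $Q'$ are integers. We may also stop the algorithm from exceeding them on any input, since this changes nothing on $\mathcal F(T,V)$.

Let $\mathcal X$ be the unit ball in dimension $q=T+Q+Q'+1$, and put $\epsilon=3R/T<1$. Each construction first produces a transcript. We then choose a unit vector $u$ orthogonal to every decision and every submitted $x$ in that transcript, and write $s=\langle u,x\rangle$.

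(i) *Skipped rounds.* Run the algorithm on $f_t=y$ and $g_t=y^2/2$, with scalar $y$. Let $\mathcal T$ be the set of rounds that contain an inner query. With $\beta(s)=\epsilon s-\epsilon^2\sin(s/\epsilon)$, define

$$
(f_t,g_t)=\begin{cases}\big(y-\beta(s),\ \ y^2/2-y\beta(s)\big),&t\in\mathcal T,\\ \big(y,\ \ y^2/2-\epsilon sy\big),&t\notin\mathcal T.\end{cases}
$$

Since $\beta(0)=\beta'(0)=0$, this instance produces the same transcript. The smoothness assumptions hold because $|\beta'|\le2$ and $|\beta''|\le1$. We have $F_t=0$ for $t\in\mathcal T$ and $F_t=\epsilon s$ otherwise, so every $F_t$ is convex.

The inner solution changes at most $2Q$ times, each time by at most $\epsilon^2$. Also $\nu_1\le2$ and $E_{1,T}=0$. Thus $V_T\le3+2Q\epsilon^2$.

The regret against $-u$ is at least $\epsilon(T-Q)$. If $Q\le T/2$, this exceeds $R$, so the instance must have $V_T>V$. We conclude that

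$$
Q\ge\min\Big\{\frac T2,\ \frac{(V-3)T^2}{18R^2}\Big\}.\tag{21}
$$

(ii) *Short inner loops.* Put $K=\lfloor2Q/T\rfloor$, $\delta=\pi2^K\epsilon$ and $p=T(K+2)+2Q+Q'$. We construct orthonormal vectors $o_{t,j}\in\mathbb R^p$ for $t\in[T]$ and $0\le j\le K+1$, and use

$$
U=\sum_{t=1}^T\sum_{j=0}^Ko_{t,j+1}o_{t,j}^\top,\qquad g_t(y)=\tfrac12\|(I-U/2)y-\delta o_{t,0}\|^2.
$$

The Hessian is the same in every round, with spectrum in $[1/4,9/4]$. The minimizer is $y_t^*=\delta\sum_{j=0}^{K+1}2^{-j}o_{t,j}$.

The vectors are chosen while the algorithm runs. Each new vector is orthogonal to those already chosen, and to every $y$ and $v$ submitted so far in an inner query or an outer evaluation. We proceed as follows.

- Choose $o_{t,0}$ at the start of round $t$.
- For $j\le K+1$, choose $o_{t,j}$ upon receiving the $j$th inner query of that round.
- Choose any remaining $o_{t,j}$ at the end of the round.
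- Answer every outer evaluation with value zero and gradient zero.

At the $j$th query, the vectors $y$ and $v$ are orthogonal to all $o_{t,j'}$ with $j'\ge j$, and to all vectors of later rounds. Their images under $U$, $U^\top$ and $U^\top U$ therefore involve only vectors already chosen. Since $U^\top o_{t,0}=0$, every inner query can be answered consistently with the final $g_t$.

Call a round *cheap* if it contains at most $K$ inner queries. More than $T/2$ rounds are cheap. In a cheap round, $o_{t,K+1}$ is orthogonal to every $y$ submitted in that round. Set $f_t=0$ in the other rounds, and in cheap rounds set

$$
f_t(x,y)=\epsilon s-\epsilon^2\sin(s/\epsilon)\cos\big(\langle o_{t,K+1},y\rangle/\epsilon\big).
$$

Its first and second derivatives are bounded by absolute constants. Its value and gradient vanish wherever $s=\langle o_{t,K+1},y\rangle=0$. The instance therefore reproduces the transcript.

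On the other hand, $\langle o_{t,K+1},y_t^*\rangle=\pi\epsilon/2$. Hence $F_t=\epsilon s$ in cheap rounds and $F_t=0$ in the others. The regret against $-u$ is at least $\epsilon T/2>R$, so the instance must have $V_T>V$.

Since $\|y_t^*\|\le2\delta$ and $\|\nabla_yf_t\|\le\epsilon$, we have

$$
V_T\le1+T(4\delta+2\epsilon)\le1+45\cdot2^KR.
$$

It follows that

$$
Q\ge\frac{KT}2\ge\frac T2\log_2\frac{V-1}{45R}.\tag{22}
$$

The theorem follows from (21) when $V\le200R$, and from (22) when $V>200R$. ∎
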